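# ON ESTIMATION OF THE VOLUME OF A DENSITY LEVEL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the volume of a level set $G=\{f\ge\lambda\}$ of a density on $\mathbb R^N$, $N\ge2$, be estimated more accurately than $G$ itself? We answer this for the classes of Tsybakov (1997), with known parameters. In these classes $G$ is convex, or star-shaped with a Hölder boundary. Near the boundary, $|f-\lambda|$ lies between $b_1$ and $b_2$ times the $\alpha$th power of the radial distance to it, and $f$ need not be smooth. Let $n^{-\beta}$ be Tsybakov's rate for the set. For $\alpha=1$ the minimax absolute error for the volume is

$$n^{-\beta}(\log n)^{\beta-1}\,\big(b_2/b_1+o(1)\big)^{\log^*n},$$

where $\log^*$ is the iterated logarithm. For every $\alpha>0$ the gain over $n^{-\beta}$ lies between two positive powers of $\log n$. If $f$ jumps across $\lambda$ ($\alpha=0$), the gain is $\exp\{\Theta(\sqrt{\log n})\}$. It is never a power of $n$, as it is for the support of a uniform density.

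*Key words and phrases.* Density level set, volume, minimax risk, polynomial approximation, moment matching, iterated logarithm.

## 1. Problem statement

A sample $X_1,\dots,X_n$ is drawn from a density $f$ on $\mathbb R^N$, $N\ge2$. For a given $\lambda>0$ put $G=\{x:f(x)\ge\lambda\}$. We wish to estimate its Lebesgue measure $V(f)=\operatorname{mes}(G)$. This is the size of a highest density region. Together with the excess mass [see Polonik (1995)], it determines the probability of that region. For a class of densities $\mathscr F$ we study

$$\mathscr R_n(\mathscr F)=\inf_{\hat V_n}\sup_{f\in\mathscr F}E_f|\hat V_n-V(f)|.$$

Tsybakov (1997) introduced classes in which the boundary of $G$ has smoothness $\gamma$ and $f$ leaves the level $\lambda$ like the $\alpha$th power of the distance, with no smoothness required of $f$. He proved for $N=2$, and stated for $N>2$, that the optimal rate for $\operatorname{mes}(\hat G_n\Delta G)$ is $n^{-\beta}$, where

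$$\beta=\frac{\gamma}{(2\alpha+1)\gamma+N-1}. \tag{1}$$

Convex sets correspond to $\gamma=2$. The estimator $\operatorname{mes}(\hat G_n)$ inherits this rate. We know of no better upper bound for the volume on these classes.

There is a reason to expect much more. Remark 2 of that paper observes that for $\alpha=0$ the rate is the same as for the support of a uniform density. The volume of such a support can be estimated faster than the support by a power of $n$ [Korostelev and Tsybakov (1993), Gayraud (1997), Baldin and Reiß (2016), Arias-Castro, Pateiro-López and Rodríguez-Casal (2019)]. For convex supports the two rates are $n^{-(N+3)/(2N+2)}$ and $n^{-2/(N+1)}$. Does the agreement between supports and level sets extend to volumes? The theory of plug-in estimators [Cadre (2006), Rigollet and Vert (2009), Qiao (2021)] does not decide this, since it relies on smoothness of $f$.

We show that it does not extend. The volume is always easier to estimate than the set, but only by a factor $n^{o(1)}$. In the main case $\alpha=1$ this factor has an unusual form. For example, for convex level sets in the plane,

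$$\mathscr R_n=n^{-2/7}(\log n)^{-5/7}\big(b_2/b_1+o(1)\big)^{\log^*n}.$$

Here $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most 1. The numbers $b_1<b_2$ are the constants in the regularity condition. They have no effect on the rate for the set, but they enter the rate for its volume.

We use unbiased estimation of approximating polynomials for the upper bounds, and priors with matching moments for the lower bounds. This method comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Its Poisson form is due to Jiao, Venkat, Han and Weissman (2015) and Wu and Yang (2016). The main new elements are two constructions on about $\log^*n$ scales, one for each bound, which produce the same factor $b_2/b_1$ per scale.

## 2. Assumptions on the set and on the density

Write $x=(r,\varphi)$, where $r=|x|$ and $\varphi=x/|x|$ lies on the unit sphere $\mathbb S$. We consider sets $\{(r,\varphi):r\le g(\varphi)\}$ whose *shape function* satisfies $h\le g\le R$, for fixed $0<h<R$. Extend $g$ by $g(x)=g(x/|x|)$. We treat two cases together.

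*The Hölder case.* Fix $\gamma,L>0$, and let $\lfloor\gamma\rfloor$ be the largest integer smaller than $\gamma$. On $\{1/2\le|x|\le2\}$, the derivatives of $g$ of order $\lfloor\gamma\rfloor$ are Hölder with exponent $\gamma-\lfloor\gamma\rfloor$ and constant $L$.

*The convex case.* The set is convex, and we put $\gamma=2$.

Fix $\alpha\ge0$, $0<b_1<b_2$, $\delta_0>0$ and $f_{\max}>\lambda$. In either case, $\mathscr F_\alpha$ denotes the class of densities with the following properties.

C1. $f\le f_{\max}$.

C2. $G$ is a set of the chosen type, with shape function $g$.

C3. If $\alpha=0$, then $|f-\lambda|>\delta_0$ everywhere. If $\alpha>0$, then

$$b_1|r-g(\varphi)|^\alpha\le|f(x)-\lambda|\le b_2|r-g(\varphi)|^\alpha \tag{2}$$

at each $x$ where $|f(x)-\lambda|\le\delta_0$ or $b_2|r-g(\varphi)|^\alpha\le\delta_0$.

All parameters are known. To exclude degenerate classes we assume throughout that $\lambda\operatorname{mes}B(0,h)<1$ and, as Tsybakov does, that $\delta_0$ is small enough in terms of the other parameters.

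**Remark 1.** Tsybakov (1997) states (2) at the points where $|f-\lambda|\le\delta_0$, and his inequality (14) applies it at all points near the boundary. Condition C3 makes this explicit. The two formulations are equivalent for continuous $f$.

We write

$$q=N-1,\qquad k=\log n,\qquad \psi_n=(k/n)^\beta,\qquad \ell_n=\psi_n^{1/\gamma}.$$

The letters $c,C$ denote positive constants that do not depend on $n$ or $f$, and $n$ is always large enough.

## 3. The estimator and the rate for $\alpha=1$

From the first half of the sample we compute a preliminary set $\hat G$, with shape function $\hat g$, and a local angular scale $0<\ell(\varphi)\le\ell_n$. Put

$$H(\varphi)=\Big(\frac{k}{n\,\ell(\varphi)^q}\Big)^{1/(2\alpha+1)} .$$

Lemma 1 in Section 6 constructs these so that

$$H\le n^{-c},\qquad \int_{\{\ell\le s\ell_n\}}H(\varphi)\,d\varphi\le Cs\psi_n,\quad 0<s\le1. \tag{3}$$

Moreover, with probability at least $1-n^{-2}$, the error $e=g-\hat g$ satisfies

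$$|e(\varphi)|\le C_0H(\varphi),\qquad |e(\varphi')-e(\varphi)|\le C_0H(\varphi)\Big(\frac{|\varphi'-\varphi|}{\ell(\varphi)}\Big)^{\gamma\wedge1} \tag{4}$$

whenever $|\varphi'-\varphi|\le\ell(\varphi)$. Here $C_0\ge1$ is a constant. In the Hölder case, $\ell\equiv\ell_n$ and $H\equiv\psi_n$.

We correct $\operatorname{mes}(\hat G)$ inside the band

$$\mathscr B=\{(r,\varphi):\ \ell(\varphi)>e^{-\sqrt k}\ell_n,\ |r-\hat g(\varphi)|\le C_0H(\varphi)\}.$$

For $x=(r,\varphi)\in\mathscr B$ and $0<\varepsilon\le1$, let the cell $Q(x,\varepsilon)$ consist of the points $(r',\varphi')$ with

$$|\varphi'-\varphi|\le\ell(\varphi)\Big(\frac{\varepsilon}{2C_0}\Big)^{1/(\gamma\wedge1)},\qquad |r'-\hat g(\varphi')-r+\hat g(\varphi)|\le\frac{\varepsilon H(\varphi)}2 .$$

Given sizes $\varepsilon_0>\dots>\varepsilon_J$, define the normalized averages

$$v_j(x)=\frac{H(\varphi)^{-\alpha}}{\operatorname{mes}Q(x,\varepsilon_j)}\int_{Q(x,\varepsilon_j)}(f-\lambda).$$

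From the second half of the sample take disjoint blocks whose sizes are independent Poisson variables with means $n_j=2^{-j-3}n$, $0\le j\le J$. The number $Y$ of points of block $j$ in $Q(x,\varepsilon_j)$ is Poisson, and its mean $\mu$ is a known affine function of $v_j(x)$. Hence every polynomial $p(v_j)$ has an unbiased estimator $\hat p$: expand it in powers of $\mu$ and replace $\mu^i$ by $Y(Y-1)\cdots(Y-i+1)$. By independence of the blocks, every polynomial $P(v_0,\dots,v_J)$ has an unbiased estimator $\hat P(x)$. Put

$$V_n^*=\operatorname{mes}(\hat G\setminus\mathscr B)+\int_{\mathscr B}\hat P(x)\,dx, \tag{5}$$

truncated to $[0,1/\lambda]$. The sizes $\varepsilon_j$ and the polynomial $P$, which approximates $I\{x\in G\}$, are specified in Section 6.

The observations run out with probability at most $e^{-cn}$. In that event we put $V_n^*=0$, which has a negligible effect on the risk. Averaging over the block sizes removes the randomization without increasing the risk.

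**Theorem 1.** *Let $\alpha=1$, so that $\beta=\gamma/(3\gamma+N-1)$. Under the assumptions of Section 2, in both the Hölder and the convex case,*

$$\mathscr R_n(\mathscr F_1)=\frac{\psi_n}{\log n}\Big(\frac{b_2}{b_1}+o(1)\Big)^{\log^*n}.$$

**Remark 2.** Here is an informal explanation. The variance of (5) permits polynomials of degree about $\log n$, and these determine the sign of $v_j$ to within $1/\log n$. To use this accuracy one needs small cells. However, each unit of degree spent on a cell of size $\varepsilon$ adds about $\log(1/\varepsilon)$ to the logarithm of the variance. Small cells can therefore be used only in a narrow window around the boundary, and this window must be located with larger cells. The successive windows have relative widths $1/\log\log n$, $1/\log\log\log n$, and so on, about $\log^*n$ in all. Averages over cells of two sizes agree only up to the factor $b_2/b_1$, which is lost at each step. The lower bound shows that no estimator avoids these losses.

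## 4. Other values of $\alpha$

Both theorems hold under the assumptions of Section 2, in the Hölder and the convex case.

**Theorem 2.** *For $\alpha>0$ there is a constant $C$ such that, for large $n$,*

$$\psi_n(\log n)^{-C}\le\mathscr R_n(\mathscr F_\alpha)\le\psi_n\left[\frac{(b_2/b_1+o(1))^{\log^*n}}{\log n}\right]^{1/\alpha}.$$

Since $\beta<1/\alpha$, the right side is smaller than $n^{-\beta}$ by a power of $\log n$.

**Theorem 3.** *For $\alpha=0$ there are constants $c,C>0$ such that, for large $n$,*

$$n^{-\beta}e^{-C\sqrt{\log n}}\le\mathscr R_n(\mathscr F_0)\le n^{-\beta}e^{-c\sqrt{\log n}}.$$

**Corollary.** *For every $\alpha\ge0$ the ratio $n^{-\beta}/\mathscr R_n(\mathscr F_\alpha)$ tends to infinity more slowly than any positive power of $n$. It outgrows every power of $\log n$ if and only if $\alpha=0$.*

We do not determine the exact power of $\log n$ in Theorem 2 for $\alpha\ne1$, or the constant in the exponent in Theorem 3.

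## 5. Extensions

**E1.** Theorems 1 and 2 hold for the probability content $\int_Gf$ in place of $V(f)$, provided $\beta<1/2$. This is always so for $\alpha=1$. Indeed, on the event (4), conditions (2) and (3) give

$$\Big|\int_Gf-\int_{\hat G}f-\lambda\big(V(f)-\operatorname{mes}\hat G\big)\Big|\le\int_{G\Delta\hat G}|f-\lambda|\le C\int_{\mathbb S}H^{1+\alpha}\le\psi_nn^{-c}.$$

The second half of the sample estimates $\int_{\hat G}f$ with error $O(n^{-1/2})$. So an estimator of either functional yields an estimator of the other, with negligible extra error.

**E2.** Consider densities that vanish outside a set $G$ of the chosen type and satisfy $a_1\le f\le a_2$ on it. Assume that $0<a_1<1/\operatorname{mes}B(0,r_0)<a_2$ for some $r_0\in(h,R)$. Then Theorem 3 holds for the volume of the support; the proof is at the end of Section 6.

For convex supports the risk is thus $n^{-2/(N+1)}\exp\{-\Theta(\sqrt{\log n})\}$, however close $a_2/a_1$ is to 1. Gayraud (1997) handles nonuniform densities through a kernel estimate of $f$. Our bound shows that two-sided bounds on $f$ alone allow no polynomial gain.

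## 6. Proofs

Symbols introduced inside a proof are local to it.

**Lemma 1.** *There exist $\hat g$ and $\ell$, computed from the first half of the sample, for which (3) holds and (4) holds with probability at least $1-n^{-2}$, uniformly over $\mathscr F_\alpha$.*

*Proof.* Let $\mathscr A$ be the family of sets $\{|\varphi-\varphi_0|\le s,\ |r-p(\varphi)|\le a\}$, where $p$ is a quotient of polynomials of degree at most $\gamma+1$. These sets are semialgebraic of bounded complexity, so $\mathscr A$ is a Vapnik–Chervonenkis class. Let $P_n$ be the empirical measure of the first half of the sample. The relative deviation inequality [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1] and C1 show that, with probability at least $1-n^{-2}$,

$$\Big|P_n(A)-\int_Af\Big|\le C\Big(\sqrt{\operatorname{mes}(A)\,k/n}+k/n\Big)\qquad\text{for all }A\in\mathscr A .$$

Fix an $L_1$-dense sequence in $\mathscr F_\alpha$. Let $\hat f$ be its first member that satisfies these inequalities with $2C$ in place of $C$, or its first member if there is none. Let $\hat G$ be the level set of $\hat f$.

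On the above event, suppose that $A\in\mathscr A$ lies in $G\setminus\hat G$ or in $\hat G\setminus G$, and that $|r-\hat g(\varphi)|\ge a$ on $A$. By C3, $f-\hat f$ has constant sign and modulus at least $ca^\alpha$ on $A$. Therefore

$$a^{2\alpha}\operatorname{mes}(A)\le Ck/n. \tag{6}$$

*The Hölder case.* Take $\ell\equiv\ell_n$, so that (3) is clear. Let $a=\max(\|e\|_\infty,\psi_n)$. The Hölder condition for $\gamma\le1$, and the interpolation inequality for derivatives for $\gamma>1$, give

$$|e(\varphi)-e(\varphi')|\le Ca\big(|\varphi-\varphi'|/a^{1/\gamma}\big)^{\gamma\wedge1}.$$

Suppose that $a=|e(\varphi_0)|$. On a cap of radius $ca^{1/\gamma}$ about $\varphi_0$ we have $|e|\ge a/2$, and $(g+\hat g)/2$ is within $a/20$ of its Taylor polynomial $p$. Apply (6) to the set $|r-p|\le a/20$ over this cap. This gives $a^{1/\beta}\le Ck/n$. Thus $a\asymp\psi_n$ in all cases, and (4) follows.

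*The convex case.* The gauges $\kappa(x)=|x|/g(x)$ and $\hat\kappa(x)=|x|/\hat g(x)$ are convex, homogeneous of degree one and $1/h$-Lipschitz. Put

$$D(x,s)=\max_{|z|\le4s}\big[\hat\kappa(x+z)+\hat\kappa(x-z)-2\hat\kappa(x)\big],\qquad H_s=\Big(\frac k{ns^q}\Big)^{1/(2\alpha+1)}.$$

The bracket is convex in $z$. So $D$ is at most the sum of the $N$ coordinate second differences with step $4\sqrt N s$. By the Lipschitz property, each of these has integral at most $Cs^2$ over $[-1,1]^N$. Also $D(r\varphi,s)\ge D(\varphi,s)/2$ for $1/2\le r\le1$. Hence $\int_{\mathbb S}D(\varphi,s)\,d\varphi\le Cs^2$.

Let $\ell(\varphi)$ be the largest $s\in\{2^{-i}\ell_n:i\ge0\}$ with $D(\varphi,s)\le H_s$. If $\ell(\varphi)=s<\ell_n$, then $H_{2s}<D(\varphi,2s)\le Cs$. Since $H_{\ell_n}=\ell_n^2=\psi_n$, we get $H\le C\ell_n$, and also $\int_{\{\ell=s\}}H\le Cs^2$ for every $s$. Summation gives (3).

Fix $\varphi$, and write $\ell,H$ for their values at $\varphi$. Let $\xi$ be a subgradient of $\hat\kappa$ at $\varphi$, and put $u=\kappa-\xi\cdot x$ and $\hat u=\hat\kappa-\xi\cdot x$. Then $0\le\hat u\le H$ on $B(\varphi,4\ell)$.

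We claim that, for a large constant $K$, neither $u>KH$ nor $u<-KH$ holds throughout a ball of radius $\ell/2$ inside $B(\varphi,4\ell)$. Otherwise, by homogeneity, there is a cap of radius $c\ell$ on which $g-\hat g$ has constant sign and modulus at least $cKH$, while $|\hat g(\varphi')-1/(\xi\cdot\varphi')|\le CH$. For large $K$, (6) then applies to a set with $a\asymp KH$ and measure at least $cKH\ell^q$. This gives $K^{2\alpha+1}\le C$, a contradiction.

If $u(x)>KH$ at some $x\in B(\varphi,3\ell)$, then by convexity $u>KH$ on half of $B(x,\ell)$, contrary to the claim. So $u\le KH$ on $B(\varphi,3\ell)$. If $u(x)<-3KH$ at some $x\in B(\varphi,2\ell)$, convexity now gives $u<-KH$ on $B(x,\ell/2)$, which is also excluded.

Thus the convex functions $u,\hat u$ are $O(H)$ on $B(\varphi,2\ell)$, and hence $O(H/\ell)$-Lipschitz on $B(\varphi,\ell)$. On $\mathbb S$ we have $e=(\hat u-u)g\hat g$, with $g,\hat g$ bounded and Lipschitz. This proves (4). ∎

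In the upper bounds we condition on the first half of the sample and assume (4). For $x\in\mathscr B$ put

$$d=d(x)=\frac{g(\varphi)-r}{H(\varphi)}\in[-2C_0,2C_0],\qquad \chi=I\{d\ge0\}=I\{x\in G\}.$$

By (4) and the definition of the cells,

$$\Big|\frac{g(\varphi')-r'}{H(\varphi)}-d\Big|\le\varepsilon\ \text{ on }Q(x,\varepsilon),\qquad \operatorname{mes}Q(x,\varepsilon)\ge c\,\varepsilon^C\ell(\varphi)^qH(\varphi). \tag{7}$$

If $Y$ is Poisson with mean $\mu$, then $E(1+s)^Y=e^{s\mu}$ and $E(1+s)^Y(1+t)^Y=e^{s\mu}e^{t\mu}e^{st\mu}$. Compare coefficients and change the variable from $\mu$ to $v_j$. For any polynomial $p$ in $v_j$ this gives

$$E\hat p^2=\sum_{i\ge0}\frac{\sigma_j^{2i}}{i!}\,p^{(i)}(v_j)^2,\qquad \sigma_j^2\le\frac{f_{\max}}{n_jH^{2\alpha}\operatorname{mes}Q(x,\varepsilon_j)}\le\frac{C2^j\varepsilon_j^{-C}}k . \tag{8}$$

**Lemma 2.** *Suppose that, under (4), $|P(v_0,\dots,v_J)-\chi|\le\mathscr E(d)$ and $E\hat P(x)^2\le\ell_n^{-q/2}$ for all $x\in\mathscr B$, where $\mathscr E$ is a nonrandom function. Then*

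$$E_f|V_n^*-V(f)|\le C\psi_n\Big(\int_{-2C_0}^{2C_0}\mathscr E(s)\,ds+e^{-\sqrt k}\Big).$$

*Proof.* The sets $\hat G\setminus\mathscr B$ and $G\setminus\mathscr B$ differ only in directions where $\ell\le e^{-\sqrt k}\ell_n$. By (3) and (4), their volumes differ by at most $C\psi_ne^{-\sqrt k}$. Integration along rays bounds the bias of the integral in (5) by $C\int H\cdot\int\mathscr E\le C\psi_n\int\mathscr E$.

The variables $\hat P(x)$ and $\hat P(x')$ are independent when $|\varphi-\varphi'|>2\ell_n$, and $H\le\psi_ne^{q\sqrt k}$ on $\mathscr B$. So the variance is at most $C\psi_n^2e^{2q\sqrt k}\ell_n^{q/2}\le\psi_n^2n^{-c}$. Failure of (4) adds $O(n^{-2})$ to the risk. ∎

A polynomial that is accurate on a short interval is very large outside it. The next lemma provides factors that cancel this growth. Let

$$w(s)=\int_0^1\log|1-s^2/u^2|\,du .$$

This function is even, with $w(0)=0$ and $w'(s)=\log|(1+s)/(1-s)|$. Hence $w$ increases in $|s|$, and $w(s)\ge\log(1+s^2)$. For $|s|\le1$ we have $s^2\le w(s)\le2s^2$.

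**Lemma 3.** *Let $0<\delta<1$, $\eta=\delta/4$ and $W(s)=w(s)I\{|s|>\eta\}$. There are $c,C$, depending only on $\delta$, with the following property. For real numbers $C\le m\le\eta m'$ there is a real polynomial $\Gamma$ of degree at most $Cm'$ such that*

(a) *$|1-\Gamma(x)|\le e^{-cm}$ for real $|x|\le cm$;*

(b) *$\log|\Gamma(x)|\le(1+\delta)m'W(x/m')-(1-\delta)mW(x/m)+C\log(2+|x|)$ for real $x$;*

(c) *$|\Gamma(z)|\le e^{C|z|}$ for complex $z$.*

*Proof.* For $1\le a<b$ let $\Pi_{a,b}(x)=\prod_{a<i\le b}(1-x^2/i^2)$, the product being over integers. Consider $u\mapsto\log|1-x^2/u^2|$ on $[1,\infty)$. It is monotone on each side of $|x|$ and bounded above by $C\log(2+|x|)$. The same bound holds for its modulus at distance at least 1 from $|x|$, and for the integral of its modulus over the remaining interval. Comparing the sum with the integral, we get

$$\log|\Pi_{a,b}(x)|\le bw(x/b)-aw(x/a)+C\log(2+|x|).$$

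Put $\Pi(x)=\Pi_{m,m'}(x)\,\Pi_{\delta\eta m',\delta m'}(\delta x)$. For $|s|\le\eta$ we have $(1+\delta)w(s)-\delta\eta w(s/\eta)\le4s^2-\delta s^2/\eta=0$. Therefore

$$\log|\Pi(x)|\le(1+\delta)m'W(x/m')-mw(x/m)+C\log(2+|x|). \tag{9}$$

The positive zeros of $\Pi$ exceed $m$, and the sum of their inverse squares is at most $4/m$. So $1/\Pi$ is a series in $x^2$ with nonnegative coefficients, convergent for $|x|\le m$. For $|x|\le m/2$ we have $1/\Pi(x)\le e^{8x^2/m}$.

Take a small $\epsilon<\eta$, and put $a=\epsilon m$ and $p=\lceil8\epsilon^2m\rceil$. Then $p\le9\epsilon^2m$ for large $m$. Let $T$ be the part of the series for $1/\Pi$ of degree less than $2p$, and set $\Gamma=\Pi T$.

We have $0\le\Gamma\le1$ on $[-m,m]$, which gives (b) for $|x|\le\eta m$. For $|x|\le a/e$ we have $1-\Gamma(x)\le e^{-2p}/\Pi(a)\le e^{-p}$, which is (a). For $|x|\ge a$,

$$\log T(x)\le p\big(1+2\log(|x|/a)\big). \tag{10}$$

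Choose $\epsilon$ so that $9\epsilon^2(1+2\log(s/\epsilon))\le\delta\log(1+s^2)$ for all $s\ge\eta$. Then (9) and (10) give (b) for $|x|>\eta m$.

Finally, $|\Pi(z)|\le e^{2\pi|z|}$ by the product formula for $\sinh$, and $|T(z)|\le T(|z|)$. The last quantity is at most $e^{8|z|}$ for $|z|\le a$, and at most $e^{2p|z|/a}$ otherwise, by (10). This proves (c). ∎

**Proof of the upper bounds of Theorems 1 and 2.** Fix $\Lambda>b_2/b_1$. Since $\log^*n\to\infty$, it suffices to obtain the risk bound $C\psi_n(\Lambda^{\log^*n}/k)^{1/\alpha}$. Choose $\rho>b_2/b_1$ and $\delta\in(0,1)$ with

$$\Lambda=\rho\,\frac{1+\delta}{1-\delta},$$

and let $\eta,W$ be as in Lemma 3.

*The scales.* Fix a small constant $M_*$. Start from $1/k$ and apply the map $M\mapsto1/\log(1/M)$ for as long as the result is at most $M_*$. Label the values in reverse order, so that

$$M_{J+1}=1/k,\qquad M_j=1/\log(1/M_{j+1})\quad(1\le j\le J),\qquad e^{-1/M_*}\le M_1\le M_* .$$

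Then $1\le J\le\log^*n$. Put $C_1=1+b_2(2C_0+1)^\alpha$ and $M_0=C_1/\eta$. If $M_*$ is small, then for $0\le j\le J$,

$$M_{j+1}\le\eta M_j,\qquad M_{j+1}\le2^{-j-1},\qquad M_j\log(1/M_{j+1})\le C. \tag{11}$$

With small constants $c_1,\tau\in(0,1)$, set

$$\varepsilon_j=(c_1M_{j+1})^{1/\alpha},\qquad \omega_j=\tau k\Lambda^{-j},\qquad 0\le j\le J .$$

Note that $\omega_JM_J=k^{1-o(1)}$. By (2), (3) and (7),

$$|v_j|\le b_2(|d|+\varepsilon_j)^\alpha\le C_1,\qquad v_j\operatorname{sign}d\ge b_1(|d|-\varepsilon_j)^\alpha\ \text{ if }|d|>\varepsilon_j . \tag{12}$$

*The damping factor.* For $j<J$ put $a_j=\omega_j/(1+\delta)$. Let $\Gamma_j(v)=\Gamma(a_jv)$, where $\Gamma$ is given by Lemma 3 with $m'=a_jM_j$ and $m=a_jM_{j+1}/\rho$. By (b) and the choice of $\Lambda$,

$$\log|\Gamma_j(v_j)|\le\omega_jM_jW\Big(\frac{v_j}{M_j}\Big)-\omega_{j+1}M_{j+1}W\Big(\frac{\rho v_j}{M_{j+1}}\Big)+C\log k . \tag{13}$$

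Suppose that $|v_{j+1}|>\eta M_{j+1}$. Then (12) gives $|d|/\varepsilon_j\ge(\eta/(b_2c_1))^{1/\alpha}-1$. For small $c_1$, (12) then yields $|v_{j+1}|\le\rho|v_j|$. Thus in all cases

$$W(v_{j+1}/M_{j+1})\le W(\rho v_j/M_{j+1}).$$

Also $W(v_0/M_0)=0$. The sum of the inequalities (13) therefore telescopes. With

$$\bar\Gamma=\prod_{j<J}\Gamma_j(v_j),\qquad \Omega=\exp\{\omega_JM_JW(v_J/M_J)\}\ge1,$$

we obtain

$$|\bar\Gamma|\,\Omega\le k^{CJ}. \tag{14}$$

If $|d|\le\varepsilon_{J-1}$, then $|v_j|\le2^\alpha b_2c_1M_{j+1}$ for all $j<J$. For small $c_1$, property (a) applies to each factor, so

$$|1-\bar\Gamma|\le e^{-\sqrt k}\qquad\text{if }|d|\le\varepsilon_{J-1}. \tag{15}$$

*The polynomial $P$.* Let $F$ be the distribution function with density proportional to $\prod_{i\ge1}\operatorname{sinc}^2(x/(4i^2))$, where $\operatorname{sinc}x=(\sin x)/x$ [cf. Ingham (1934)]. This density is at most $Ce^{-c\sqrt{|x|}}$, and its Fourier transform vanishes outside $[-1,1]$. Hence $|F^{(i)}|\le1$ for all $i\ge0$. The Taylor polynomial $F_D$ of $F$ at 0, of degree $D-1$, therefore satisfies

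$$|F_D(z)|\le e^{|z|}\quad(z\in\mathbb C),\qquad |F_D(x)-F(x)|\le(e|x|/D)^D\quad(x\in\mathbb R).$$

Choose $c_2>0$ with $c_2\log(s/\eta)\le w(s)$ for $s>\eta$. Put

$$D'=\lceil e^2C_1\sqrt k\rceil,\qquad D=\lceil c_2\omega_JM_J\rceil-1,\qquad \omega=\frac D{e^2\eta M_J}\asymp\omega_J,$$

and let $p_0(v)=F_{D'}(\sqrt k\,v)$ and $p_1(v)=F_D(\omega v)$. Then

$$|p_0(v_J)-F(\sqrt k\,v_J)|\le e^{-\sqrt k},\qquad |p_1(v_J)-F(\omega v_J)|\le e^{-D}\Omega .$$

Define

$$P=(1-\bar\Gamma)\,p_0(v_J)+\bar\Gamma\,p_1(v_J).$$

*The bias.* By (14),

$$|P-\chi|\le|1-\bar\Gamma|\,|F(\sqrt k\,v_J)-\chi|+|\bar\Gamma|\,|F(\omega v_J)-\chi|+3k^{CJ}e^{-\sqrt k}.$$

If $|d|\le\varepsilon_{J-1}$, we use (15). Otherwise (12) gives $v_J\operatorname{sign}d\ge c/\log k$. Both values of $F$ are then within $C\exp(-ck^{1/4}/\sqrt{\log k})$ of $\chi$, and we use (14). In either case,

$$|P-\chi|\le2|F(\omega v_J)-\chi|+e^{-k^{1/5}} .$$

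By (12) we may take

$$\mathscr E(s)=2I\{|s|\le2\varepsilon_J\}+C\exp\big(-c\sqrt{\omega|s|^\alpha}\big)+e^{-k^{1/5}} .$$

Its integral over $[-2C_0,2C_0]$ is at most $C(\Lambda^J/k)^{1/\alpha}$.

*The second moment.* In this step the constants do not depend on $\tau$. Let $p$ be one of the polynomials used on block $j$, that is, $\Gamma_j$ if $j<J$, and $p_0$ or $p_1$ if $j=J$. Its degree is at most $D_j=C\omega_jM_j$, and $|p(z)|\le e^{C\omega_j|z|}$. Cauchy's inequality on a circle of radius $i/\omega_j$ gives $|p^{(i)}(v_j)|\le e^{C\omega_j}(C\omega_j)^i$. By (8),

$$E\hat p^2\le e^{C\omega_j}\sum_{i\le D_j}\frac{\omega_j^i}{i!}\,(C\sigma_j^2\omega_j)^i\le e^{C\omega_j}(1+C\sigma_j^2\omega_j)^{D_j}.$$

By (8) and (11), $1+C\sigma_j^2\omega_j\le M_{j+1}^{-C}$. The last inequality in (11) now gives $E\hat p^2\le e^{C\omega_j}$. The blocks are independent and $\sum_j\omega_j\le C\tau k$, so $E\hat P^2\le9n^{C\tau}$. For small $\tau$ this is at most $\ell_n^{-q/2}$, and Lemma 2 completes the proof. ∎

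**Proof of the upper bound of Theorem 3.** Take $J=0$, $m=\lceil\tau\sqrt k\rceil$, $\varepsilon_0=e^{-m}$ and

$$P(v)=\int_{-1}^{v/f_{\max}}(1-s^2)^m\,ds\Big/\int_{-1}^1(1-s^2)^m\,ds .$$

Since $|v_0|\le f_{\max}$, we have $0\le P(v_0)\le1$. If $|d|>\varepsilon_0$, then $v_0\operatorname{sign}d\ge\delta_0$ by (7), and so $|P-\chi|\le Ce^{-cm}$. Thus we can take $\mathscr E$ with integral at most $Ce^{-cm}$.

Cauchy's inequality gives $|P^{(i)}(v_0)|\le i!\,C^m$. The degree is $2m+1$, so (8) gives $E\hat P^2\le e^{Cm^2}$. For small $\tau$, Lemma 2 applies. The factor $k^\beta$ in $\psi_n$ is absorbed by decreasing $c$. ∎

**A family of densities for the lower bounds.** Write $\langle s\rangle^\alpha=|s|^\alpha\operatorname{sign}s$. For $\alpha>0$ let $U^0(y)=b\langle-y\rangle^\alpha$, with some $b\in(b_1,b_2)$. For $\alpha=0$ let $U^0(y)=2\delta_0$ if $y\le0$, and $U^0(y)=-2\delta_0$ otherwise.

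Call a function $U$ on $\mathbb R$ *admissible with root $\theta$* if $\{U\ge0\}=(-\infty,\theta]$ and, for all $y$,

$$b_1|y-\theta|^\alpha\le|U(y)|\le b_2|y-\theta|^\alpha\quad(\alpha>0),\qquad \delta_0<|U(y)|\le3\delta_0\quad(\alpha=0).$$

In the next lemma, $a,m,\varrho,\mu,T,\theta,U_t$ and $\nu$ may depend on $n$.

**Lemma 4.** *There is a constant $C_*$ with the following property. Let $a=n^{-\beta+o(1)}$, $\varrho\ge3$, $T\subset[-1,1]$ and $\theta:T\to[-2,2]$. Let $U_t(y)$ be measurable in $y$, entire in $t$, and equal to $U^0(y)$ for $y$ outside a fixed bounded interval. Suppose that*

(i) *for $t\in T$, $U_t$ is admissible with root $\theta(t)$;*

(ii) *$na^{1/\beta}\int|U_t-U^0|^2dy\le\mu$ for complex $|t|\le\varrho$, and $m\log\varrho\ge C_*\mu+2k$;*

(iii) *a signed measure $\nu$ on $T$ annihilates the polynomials of degree less than $m$, and $\Delta=|\int\theta\,d\nu|/\|\nu\|\ge n^{-o(1)}$.*

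*Then $\mathscr R_n(\mathscr F_\alpha)\ge ca\Delta$.*

*Proof.* Choose $h<r_0<r_1<R$ with $\lambda\operatorname{mes}B(0,r_1)<1$. On $B(0,r_1)$ let $f_0-\lambda$ equal $U^0(r-r_0)$, truncated to $[-2\delta_0,2\delta_0]$. Since $\delta_0$ is small, this part has mass less than 1, and for $\alpha>0$ we have $b_1(r_1-r_0)^\alpha\ge2\delta_0$. Put the remaining mass, with density $\lambda/2$, on a set $Z$ outside the ball.

Take $M\asymp a^{-q/\gamma}$ disjoint caps of radius $Ka^{1/\gamma}$. On them place rotated copies $\zeta_i$ of a rescaled smooth bump, with $0\le\zeta_i\le1$ and $\int\zeta_i\asymp1/M$. If the constant $K$ is large, then $r_0+a\sum_i\theta_i\zeta_i$ is a shape function of the chosen type whenever $|\theta_i|\le2$. In the convex case this holds because it is close to $r_0$ in $C^2$.

Split $Z$ into sets $Z_1,\dots,Z_M$ of equal volume. Define

$$e_{i,t}(x)=(a\zeta_i(\varphi))^\alpha\,(U_t-U^0)\Big(\frac{r-r_0}{a\zeta_i(\varphi)}\Big)$$

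for $r\le r_1$ and $\zeta_i(\varphi)>0$. On $Z_i$ let $e_{i,t}$ be the constant that makes $\int e_{i,t}=0$, and elsewhere let it vanish. These functions are supported in disjoint sets $D_i$ that do not depend on $t$, and on which $f_0\ge\lambda/2$.

For $t\in T$ the constant on $Z_i$ is $O(a)$. So by (i), $f=f_0+\sum_ie_{i,t_i}$ belongs to $\mathscr F_\alpha$ for all $t_1,\dots,t_M\in T$. Its shape function is $r_0+a\sum_i\theta(t_i)\zeta_i$, and

$$V(f)=V(f_0)+ar_0^q\sum_i\theta(t_i)\int\zeta_i+O(a^2).$$

Let $\pi_+,\pi_-$ be the normalized positive and negative parts of $\nu$. Draw the $t_i$ independently from one of them. The two means of $V(f)$ differ by at least $ca\Delta$. The standard deviations are $O(aM^{-1/2}+a^2)=o(a\Delta)$.

Suppose that we observe a Poisson process with intensity $2nf$. On $D_i$ its likelihood ratio with respect to $f_0$ is $\mathscr L_t=\prod_X(1+e_{i,t}(X)/f_0(X))$, which is entire in $t$. For $|t|\le\varrho$,

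$$E_{f_0}|\mathscr L_t|^2=\exp\Big(2n\int|e_{i,t}|^2/f_0\Big)\le e^{2C_*\mu}.$$

Here we used $1/\beta=2\alpha+1+q/\gamma$, and the Cauchy–Schwarz inequality for the part on $Z_i$. By Cauchy's formula, the $j$th Taylor coefficient of $\mathscr L_t$ has mean modulus at most $e^{C_*\mu}\varrho^{-j}$. The priors have equal moments of orders less than $m$, so

$$E_{f_0}\Big|\int\mathscr L_t\,d(\pi_+-\pi_-)\Big|\le3e^{C_*\mu}\varrho^{-m}\le3n^{-2}.$$

Under either prior the restrictions of the process to the sets $D_i$ are independent, and $M\le n$. So the total variation distance between the two mixtures tends to 0. Every estimator therefore errs by at least $ca\Delta$ with probability at least $1/3$ under one of them. With probability tending to 1 the process contains a sample of size $n$, and the lemma follows. ∎

For $\alpha>0$ we use Lemma 4 with $a=\psi_n$ and $\varrho=3$. If

$$\sup_{|t|\le3}\int|U_t-U^0|^2\,dy\le C, \tag{16}$$

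then (ii) holds with $m=\lceil C'k\rceil$ for a large constant $C'$.

**Proof of the lower bound of Theorem 1.** Fix $1<\Lambda<b_2/b_1$ and $b\in(b_1,b_2/\Lambda)$. We construct a family satisfying (16) whose root moves with speed of order $\Lambda^{\log^*n}$ near $t=0$.

Let $\delta$ be a small constant and $\omega_1$ a large one. Put

$$y_j=e^{-20\omega_j^2},\qquad \omega_{j+1}=y_j^{-3}.$$

Then $y_{j+1}\le y_j^2$. Let $J$ be the largest index with $\omega_{J+1}\le m$. Since $e^{\omega_j}\le\omega_{j+1}$ and $\omega_{j+1}^3\le e^{\omega_j^3}$, we have $J=\log^*n+O(1)$.

Let $\chi_j(y)$ equal 1 for $|y|\le y_j^2$, vanish for $|y|\ge y_j$, and be affine in $\log|y|$ in between. Define

$$S(y,t)=1+\sum_{j=1}^J(\Lambda^j-\Lambda^{j-1})\,\chi_j(y)\,e^{-\omega_j^2t^2}.$$

For $t\in[-1,1]$ this function is even in $y$, nonincreasing in $|y|$, and lies in $[1,\Lambda^J]$. So the equation $y=tS(y,t)$ has a unique solution $\vartheta=\vartheta(t)$. It is odd in $t$, and $|\vartheta|\le1$. We claim that

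$$|y\,\partial_yS(y,t)|\le\delta S(y,t),\qquad S(0,t)\le(\Lambda+\delta)S(\vartheta,t). \tag{17}$$

For $y_j^2<|y|<y_j$ only $\chi_j$ varies, and $S\ge\Lambda^{j-1}e^{-\omega_j^2t^2}$. Hence $|y\,\partial_yS|\le\Lambda S/(20\omega_j^2)$, which gives the first inequality.

For the second, let $j\le J$ be the largest index with $|\vartheta|\le y_j^2$, or $j=0$ if there is none. Let $S_j$ be the sum of the constant 1 and the first $j$ terms of $S(0,t)$. Then

$$\Lambda^je^{-\omega_{j+1}^2t^2}\le S_j\le S(\vartheta,t).$$

So the term with index $j+1$, if present, is at most $(\Lambda-1)S_j$. For $j+2\le i\le J$ we have $|\vartheta|>y_{i-1}^2$, and hence $S(\vartheta,t)\le\Lambda^{i-1}$. Thus

$$\omega_i|t|=\frac{\omega_i|\vartheta|}{S(\vartheta,t)}\ge\frac{\Lambda^{1-i}}{y_{i-1}} .$$

These terms total at most $\sum_{i\ge2}\Lambda^i\exp(-\Lambda^{2-2i}y_{i-1}^{-2})$, which is at most $\delta$ for large $\omega_1$. This proves (17).

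For $t\ne0$ put $z=y/\vartheta$ and $\sigma(z)=S(\vartheta z,t)/S(\vartheta,t)$. For $y\neq\vartheta$,

$$\frac{tS(y,t)-y}{\vartheta-y}=1+\frac{\sigma(z)-1}{1-z}. \tag{18}$$

If $|z|\le\sqrt\delta$, then $1\le\sigma\le\Lambda+\delta$ by (17). On $|z|\ge\sqrt\delta$, (17) gives $|\sigma'|\le C\sqrt\delta$. Since $\sigma(\pm1)=1$, it follows that $|\sigma(z)-1|\le C\sqrt\delta\,|1-z|$ there. So the ratio (18) always lies in $[1-C\sqrt\delta,\ \Lambda+C\sqrt\delta]$, with $C$ depending only on $\Lambda$. For $t=0$ its left side equals 1.

We now introduce a kink. Let $\phi(y)=y+\delta|y|$, and set

$$U_t(y)=b\,\big[tS(\phi(y),t)-\phi(y)\big]\quad\text{for }|y|\le1/\delta,\qquad U_t(y)=-by\quad\text{otherwise}.$$

The root is

$$\theta=\phi^{-1}(\vartheta)=\frac{\vartheta-\delta|\vartheta|}{1-\delta^2}.$$

The ratio $U_t(y)/(\theta-y)$ lies between $b(1-C\sqrt\delta)$ and $b(\Lambda+C\sqrt\delta)$. Hence (i) holds with $T=[-1,1]$ if $\delta$ is small. For complex $|t|\le3$,

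$$\|U_t-U^0\|_2\le C+C\sum_j\Lambda^je^{9\omega_j^2}y_j^{1/2}=C+C\sum_j\Lambda^je^{-\omega_j^2}.$$

So (16) holds with a constant that does not depend on $J$ or $m$.

Let $\nu$ be the image under $t=\sin s$ of the measure

$$m^{-3}\cos(3ms)\Big(\frac{\sin(ms/2)}{\sin(s/2)}\Big)^4ds,\qquad |s|\le\pi .$$

This density is a trigonometric polynomial whose frequencies all exceed $m$ in modulus. Thus $\nu$ annihilates the polynomials of degree less than $m$. Also $\|\nu\|\le C$. By symmetry,

$$\int\theta\,d\nu=-\frac{\delta}{1-\delta^2}\int|\vartheta|\,d\nu .$$

Substitute $s=x/m$. The function $m\Lambda^{-J}|\vartheta(\sin(x/m))|$ is at most $|x|$. It tends to $|x|$ for each fixed $x$, because $\Lambda^J/m=o(m^{-2/3})$, $y_J^2\ge m^{-2/3}$ and $\omega_J=o(m)$. By dominated convergence,

$$\frac m{\Lambda^J}\int|\vartheta|\,d\nu\to\int|x|K(x)\,dx,\qquad K(x)=\cos(3x)\operatorname{sinc}^4(x/2).$$

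The Fourier transform $\hat K$ is nonnegative, nonzero and supported in $1\le|\xi|\le5$. Since $|x|=\pi^{-1}\int(1-\cos x\xi)\xi^{-2}d\xi$, the limit equals $-\pi^{-1}\int\hat K(\xi)\xi^{-2}d\xi\ne0$.

Thus $\Delta\ge c\Lambda^J/k$, and Lemma 4 gives $\mathscr R_n\ge c\psi_n\Lambda^{\log^*n}/k$. As $\Lambda<b_2/b_1$ was arbitrary, Theorem 1 is proved. ∎

**Proof of the lower bound of Theorem 2.** Let $\epsilon$ be a small constant and $\rho=\epsilon^{3/\alpha}$. Let $J$ be the least integer with $2^J>m$. For $\sigma\in\{0,1\}^J$ put

$$t_\sigma=\sum_{i=1}^J\sigma_i\epsilon^i,\qquad \theta_\sigma=\theta(t_\sigma)=\sum_{i=1}^J\sigma_i\rho^i+\iota\,\epsilon\rho^J\sigma_J,$$

where $\iota\in\{0,1\}$. Let $T=\{t_\sigma\}$, and let $\nu$ be the divided difference on $T$. It annihilates the polynomials of degree at most $2^J-2$. Its weights alternate in sign, so their signs are determined by $\sigma_J$, and $|\int\sigma_J\,d\nu|=\|\nu\|/2$. For one of the two values of $\iota$ we therefore have

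$$\Delta\ge\epsilon\rho^J/4\ge k^{-C}.$$

It remains to construct $U_t$. Here $\sim$ means that the ratio tends to 1 as $\epsilon\to0$, uniformly in everything else, and the constants depend only on $\alpha$. Fix $y$ and put $Y_\tau=\langle\theta_\tau-y\rangle^\alpha$. For (i) it suffices to have $U_{t_\tau}(y)\sim bY_\tau$ for all $\tau\in\{0,1\}^J$, with equality when $Y_\tau=0$.

Let $\theta_\sigma$ be a root nearest to $y$, and put $s=|y-\theta_\sigma|$. If $s>\rho^{1/2}$, then $U_t(y)=U^0(y)$ has the required property. Otherwise define $j\le J$ by $\rho^{j+1/2}<s\le\rho^{j-1/2}$, with $j=J$ also when $s\le\rho^{J+1/2}$. Let $\sigma'$ be $\sigma$ with its $j$th digit changed. Set

$$\frac{U_t(y)}b=Y_\sigma+(t-t_\sigma)^3+A\Big(\frac{t-t_\sigma}{t_{\sigma'}-t_\sigma}\Big)^p, \tag{19}$$

where $p=1$ if $s>\rho^j$ and $p=2$ otherwise. Choose $A$ so that (19) equals $Y_{\sigma'}$ at $t_{\sigma'}$. At $t_\sigma$ it equals $Y_\sigma$.

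Put $B=\max(s,\rho^j)^\alpha$. Then $|A|\le CB$. If $p=1$ we have $B=s^\alpha\le\epsilon^{3j-3/2}$, and if $p=2$ we have $B=\epsilon^{3j}$. So the coefficients of the cubic (19) are bounded, and (16) holds.

Let $\tau$ first differ from $\sigma$ at digit $i$.

If $i<j$, then $Y_\tau\sim(t_\tau-t_\sigma)^3\sim\pm\epsilon^{3i}$. The other two terms of (19) are at most $CB\epsilon^{p(i-j)}\le C\epsilon^{3i+1/2}$.

If $i=j$, note that $|\theta_{\sigma'}-y|\ge\max(s,\rho^j/3)$. Hence $Y_\tau\sim Y_{\sigma'}$ and $|Y_{\sigma'}|\ge cB$. Between $t_{\sigma'}$ and $t_\tau$, the value of (19) changes by at most $C\epsilon B$.

If $i>j$, then $j<J$, so $s^\alpha>\epsilon^{3j+3/2}$ and $Y_\tau\sim Y_\sigma$. The last two terms of (19) are at most $C\epsilon^pB\le C\epsilon^{1/2}s^\alpha$.

Thus (i) holds for small $\epsilon$, and Lemma 4 gives $\mathscr R_n\ge\psi_nk^{-C}$. ∎

**Proof of the lower bound of Theorem 3.** We extrapolate to zero from an interval, as in the support size problem [Wu and Yang (2019)]. Take

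$$U_t=U^0+tI\{0<y\le1\},\qquad T=\{0\}\cup[4\delta_0,5\delta_0].$$

Then (i) holds with $\theta(0)=0$, and $\theta=1$ on the rest of $T$. Put $m=\lceil\sqrt k\rceil$, $\varrho=e^{3m}$ and $a=n^{-\beta}e^{-6m}$. Since $\beta<1$, (ii) holds with $\mu=1$.

Let $l_1,\dots,l_m$ be the Lagrange basis polynomials for $m$ equally spaced nodes spanning $[4\delta_0,5\delta_0]$. Then

$$\sum_i|l_i(0)|\le\frac{(10(m-1))^{m-1}}{(m-1)!}\le(10e)^m .$$

Let $\nu$ have mass $l_i(0)$ at the $i$th node and mass $-1$ at 0. It annihilates the polynomials of degree less than $m$, and $\int\theta\,d\nu=1$. So $\Delta\ge e^{-Cm}$, and Lemma 4 gives the bound. ∎

**Proof of E2.** These densities satisfy C1–C3 with $\alpha=0$ and $\lambda=a_1/2$, so the upper bound of Theorem 3 applies.

For the lower bound, repeat the proof of Lemma 4 with $f_0$ uniform on $B(0,r_0)$, of height $a_0\in(a_1,a_2)$, and with $Z=B(0,r_0/2)$. Replace $U_t-U^0$ by $a_0(t-1)I\{-1<y\le0\}$, and take $T=\{0\}\cup[a_1/a_0,1]$. The resulting densities belong to the class of E2, with $\theta(0)=-1$ and $\theta=0$ elsewhere on $T$. Keep $m,\varrho,a$ from the preceding proof, so that $\mu\le C$. Place the nodes in $[a_1/a_0,1]$. Again $\Delta\ge e^{-Cm}$, and the bound follows. ∎
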